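# KUHN–TUCKER MULTIPLIERS WITHOUT CLOSEDNESS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For programs in arbitrary Banach spaces we give a constraint qualification which is necessary and sufficient for all objectives with a prescribed modulus of differentiability to have Kuhn–Tucker multipliers. It follows from Borwein's weak tangent cone hypotheses, but it requires neither his closedness conditions nor his tangent cone inclusion.

We then consider $C^2$ conic constraints in separable Hilbert spaces, at the vertices of the cones, when the derivative varies only by compact operators. An explicit inequality on the first two derivatives gives multipliers for all objectives with Lipschitz derivative, and it is necessary when the multiplier sets are bounded. It can hold for an equation whose derivative is compact, injective and of infinite rank. Finally, for convex constraint sets and moduli rougher than that of the constraint, we characterize when all multiplier sets are nonempty and bounded.

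**1. Introduction.** Let $X$ and $Y$ be real Banach spaces, let $C\subset X$ and $B\subset Y$, and consider

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in B,\quad x\in C.$$

Let $A$ be the feasible set, let $f$ and $g$ be Fréchet differentiable at $\bar x\in A$, and put $S=g'(\bar x)$. Fix closed convex cones $G\subset X$ and $P\subset Y$, and put $K=S^{-1}(P)$. A *multiplier* is an element $u\in P^+$ with $f'(\bar x)-S^*u\in G^+$, where $+$ denotes the dual cone.

Extending Guignard [10], Borwein [6, Thm. 2] takes for $P$ a pseudotangent cone of $B$ and obtains multipliers from two kinds of hypothesis. The first makes $S^*P^++G^+$ weak* closed. The second places $K\cap G$ inside a $\tau$-pseudotangent cone of $A$. In reflexive spaces with $C=G=X$, hypotheses of this form are necessary if every differentiable objective is to have a multiplier; see Gould and Tolle [9] and [6, Thm. 6].

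For an equality constraint, closedness means that $S$ has closed range. This is also forced by the regularity condition of Robinson [13] and Zowe and Kurcyusz [16], by metric subregularity [11], and by asymptotic regularity [5].

We get past this restriction by using the rate at which $f$ is differentiable.

* Theorem 1 gives the exact qualification for each rate, with $B$ and $C$ arbitrary. It contains the necessity half of [6, Thm. 2]. The sufficiency half does not use closedness, and we leave it unchanged.
* Theorem 3 treats the quadratic rate for the Hilbert space constraints described in the abstract. It gives a test in terms of $g'(\bar x)$ and $g''(\bar x)$ which is sufficient, and is necessary when the multiplier sets are bounded. In Example 2 every $C^{1,1}$ objective has a multiplier, although every qualification that works for all $C^1$ objectives fails.
* Theorem 4 answers, for convex $B$ and $C$ and for all objectives together, the question in [6, §5] of characterizing bounded multiplier sets in the manner of Gauvin [7].

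The earlier work closest to Theorem 3 concerns abnormal problems. Arutyunov [1] uses the index of the second derivative when $Y$ is finite dimensional. Avakov and Arutyunov [3] treat equations whose derivative has nonclosed range, and related results for inclusions are in [2], [8]. The regularity conditions in these last three papers are imposed along a direction in $K$. In Example 2 one has $K=\{0\}$.

**2. Preliminaries.** We write $U_X$ for the closed unit ball of $X$, $X'$ for the dual, $d$ for distance and $\operatorname{co}$ for convex hull. The letter $\tau$ denotes a Hausdorff locally convex topology on $X$ which is no finer than the norm topology $s$. For $\phi\in X'$ put

$$\Lambda(\phi)=\{u\in P^+:\phi-S^*u\in G^+\}.$$

The graph of $\Lambda$ is a closed convex cone.

DEFINITION 1. A *gauge* is a function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that $\omega(t)/t$ is positive and nondecreasing for $t>0$ and tends to $0$ with $t$.

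DEFINITION 2. An *objective* is a function $f$ which is Fréchet differentiable at $\bar x$ and has a local minimum over $A$ there. It is an *$\omega$-objective* if

$$f(x)-f(\bar x)-f'(\bar x)(x-\bar x)=O(\omega(\|x-\bar x\|)).$$

When $\omega(t)=t^\beta$ with $\beta>1$, we say that $f$ has *order* $\beta$.

*Remarks.* (i) An objective with locally Lipschitz derivative has order 2.

(ii) Any remainder $r(x)=o(\|x-\bar x\|)$ is $o(\omega(\|x-\bar x\|))$ for some gauge. Take $\omega(t)=t\sqrt{t+\eta(t)}$, where $\eta(t)$ is the smaller of $1$ and $\sup\{\|r(x)\|/\|x-\bar x\|:0<\|x-\bar x\|\le t\}$. In particular every objective is an $\omega$-objective for some $\omega$.

DEFINITION 3. The *inverted hull* of $A$ at $\bar x$ is

$$I_\omega=\operatorname{co}\Big(\{0\}\cup\Big\{\frac{x-\bar x}{\omega(\|x-\bar x\|)}:x\in A,\ x\ne\bar x\Big\}\Big).$$

We also put $N_\omega=\{\phi\in U_{X'}:\phi\ge-1\text{ on }I_\omega\}$.

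For $\omega(t)=t^2$ in Hilbert space the map in Definition 3 is inversion in the unit sphere. In that case the next proposition is the familiar description of proximal normals [14].

PROPOSITION 1. *A functional $\phi$ is the derivative at $\bar x$ of an $\omega$-objective if and only if $\phi\in cN_\omega$ for some $c>0$. The objective may then be taken to be $\phi(x-\bar x)+c\,\omega(\|x-\bar x\|)$.*

*Proof.* Suppose $\phi$ is such a derivative. Then there are $c_1,\delta>0$ with $\phi(x-\bar x)\ge-c_1\omega(\|x-\bar x\|)$ for $x\in A$, $\|x-\bar x\|\le\delta$. For the other points of $A$ the same inequality holds with the constant $\|\phi\|\delta/\omega(\delta)$. Hence $\phi$ is bounded below on $I_\omega$, and so lies in some $cN_\omega$.

Conversely, if $\phi\in cN_\omega$, the stated function is nonnegative on $A$, vanishes at $\bar x$, and has derivative $\phi$ there. $\square$

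DEFINITION 4 [6]. Suppose $\tau$-convergent sequences are norm bounded. The cone $T_\tau(A,\bar x)$ consists of the $\tau$-limits of sequences $\lambda_n(x_n-\bar x)$ with $\lambda_n\ge0$, $x_n\in A$ and $\|x_n-\bar x\|\to0$. Its norm closed convex hull is $P_\tau(A,\bar x)$.

PROPOSITION 2. *If $\tau$-convergent sequences are norm bounded, then $P_\tau(A,\bar x)\subset\operatorname{cl}_\tau I_\omega$ for every gauge $\omega$.*

*Proof.* In Definition 4 the numbers $\lambda_n\|x_n-\bar x\|$ are bounded, so $\lambda_n\omega(\|x_n-\bar x\|)\to0$. Thus $\lambda_n(x_n-\bar x)\in I_\omega$ for large $n$. Finally, $\operatorname{cl}_\tau I_\omega$ is convex and norm closed. $\square$

The next two propositions are standard forms of the Farkas lemma and the open mapping theorem.

PROPOSITION 3. *$\Lambda(\phi)$ has an element of norm at most $\kappa$ if and only if*

$$\phi(h)+\kappa\,d(Sh,P)\ge0\qquad\forall h\in G.\tag{1}$$

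*Proof.* If $u\in\Lambda(\phi)$, then $\phi(h)\ge u(Sh)\ge u(Sh-p)$ for $h\in G$ and $p\in P$. This gives (1) when $\|u\|\le\kappa$.

Conversely, under (1) the function $\pi(y)=\inf_{h\in G}\{\phi(h)+\kappa\,d(Sh+y,P)\}$ is sublinear and satisfies $|\pi(y)|\le\kappa\|y\|$. Choose a linear $u$ with $-u\le\pi$. Then $\|u\|\le\kappa$. Taking $y\in P$ gives $u\in P^+$, and taking $y=-Sh$ gives $u(Sh)\le\phi(h)$ for $h\in G$. $\square$

For $u\in Y'$ put

$$\ell(u)=\sup\{u(Sh):h\in G\cap U_X\}.$$

PROPOSITION 4. (i) *If $u\in P^+$, then $\ell(u)=\min\{\|\phi\|:u\in\Lambda(\phi)\}$.*

(ii) *The following are equivalent:*

(a) *$SG-P=Y$;*

(b) *$\gamma U_Y\subset S(G\cap U_X)-P$ for some $\gamma>0$;*

(c) *$\ell(u)\ge\gamma\|u\|$ on $P^+$ for some $\gamma>0$.*

*Proof.* (i) If $u\in\Lambda(\phi)$, then clearly $\ell(u)\le\|\phi\|$. Now apply Proposition 3 to the identity of $X$, the cone $\{0\}$ in place of $P$, and the functional $-S^*u$. It gives $v\in X'$ with $\|v\|\le\ell(u)$ and $-S^*u-v\in G^+$. Take $\phi=-v$.

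(ii) That (a) implies (b) is the generalized open mapping theorem [16, Thm. 2.1], and (b) plainly implies (c). Under (c), separation shows that $\gamma U_Y$ lies in the closure of $S(G\cap U_X)-P$. By successive approximation, each $y\in\gamma U_Y$ is a sum $\sum_{j\ge0}2^{-j}(Sh_j-p_j)$ with $h_j\in G\cap U_X$ and $p_j\in P$. Then $h=\sum2^{-j}h_j\in G$ and $Sh-y\in P$, which gives (a). $\square$

**3. First order optimality conditions.** In this section $B$ and $C$ are arbitrary.

DEFINITION 5. Condition $J(G,\tau,\omega)$ holds if

$$\operatorname{co}\{h_n:n\ge1\}\cap(I_\omega+V)\ne\emptyset$$

for every sequence $\{h_n\}$ in $G$ with $d(Sh_n,P)\to0$ and every $\tau$-neighborhood $V$ of $0$.

The sequences need not be bounded. This allows a single condition to replace both closedness and tangency.

THEOREM 1 (Kuhn–Tucker conditions for a given gauge). *Every $\omega$-objective with $\tau$-continuous derivative $f'(\bar x)$ has a multiplier if and only if $J(G,\tau,\omega)$ holds.*

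*Proof.* (i) *Necessity:* Suppose the condition fails for $\{h_n\}$ and $V$, where we may take $V$ convex and $\tau$-open. The set $I_\omega+V$ is convex and $\tau$-open, and it contains $0$. Hence there is a $\tau$-continuous $\phi$ with $\phi>-1$ on $I_\omega+V$ and $\phi(h_n)\le-1$ for all $n$. By Proposition 1, $\phi$ is the derivative of an $\omega$-objective. Since $d(Sh_n,P)\to0$, (1) fails for every $\kappa$. This objective therefore has no multiplier.

(ii) *Sufficiency:* Let $\phi\in cN_\omega$ be $\tau$-continuous, and suppose $\Lambda(\phi)=\emptyset$. By Proposition 3 there are $h_n\in G$ with $\phi(h_n)+n\,d(Sh_n,P)<0$. Rescale them so that $\phi(h_n)=-c-1$. Then $d(Sh_n,P)\to0$. With $V=\{x:|\phi(x)|<1\}$ we have $\phi>-c-1$ on $I_\omega+V$, whereas $\phi=-c-1$ on $\operatorname{co}\{h_n\}$. Thus $J(G,\tau,\omega)$ fails. $\square$

COROLLARY 1. *If $S^*P^++G^+$ is weak\* closed, then $J(G,\tau,\omega)$ is equivalent to $K\cap G\subset\operatorname{cl}_\tau I_\omega$.*

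*Proof.* Constant sequences in Definition 5 give the inclusion. Conversely, assume the inclusion. A $\tau$-continuous $\phi\in cN_\omega$ is then bounded below on the cone $K\cap G$, so it lies in $(K\cap G)^+$. By the bipolar theorem this last cone equals $S^*P^++G^+$. Now apply Theorem 1. $\square$

Borwein's hypothesis $H(G,\tau_1,\tau_2)$ takes $P=P_{\tau_2}(B,g(\bar x))$. It asks that $S^*P^+$ and $K^++G^+$ be weak\* closed and that $K\cap G\subset P_{\tau_1}(A,\bar x)$. Since $K^+$ is the weak\* closure of $S^*P^+$, Proposition 2 and Corollary 1 show that it implies $J(G,\tau_1,\omega)$ for every $\omega$. For a given $f$, Theorem 1 needs the condition for only one gauge, that of $f$.

*Example 1.* Let $X=C=G=\mathbb R^2$, $B=P=\{0\}$, $\bar x=0$ and $g(x)=x_2^3-x_1^5$. Then $A=\{(t^3,t^5):t\in\mathbb R\}$. Here $K=\mathbb R^2$ and $P_\tau(A,0)=\mathbb R\times\{0\}$, so the tangent cone inclusion fails. The inequality $\phi_1t^3+\phi_2t^5\ge-c|t|^{3\beta}$ near $t=0$ forces $\phi=0$ exactly when $\beta>5/3$. Thus $J(G,s,t^\beta)$ holds exactly for those $\beta$.

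Examples in which closedness fails are given in §4. They rest on the next result, which shows that multipliers often satisfy a uniform bound once they all exist.

THEOREM 2. (i) *If every $\omega$-objective has a nonempty bounded multiplier set, then $\bigcup\{\Lambda(\phi):\phi\in N_\omega\}$ is bounded.*

(ii) *Every $\omega$-objective has a multiplier provided that, for some $\gamma>0$,*

$$\{h\in G:d(Sh,P)\le\gamma\}\subset I_\omega+U_X.\tag{2}$$

*The converse holds if $G$ and $P$ are subspaces, or if the multiplier sets of all $\omega$-objectives are bounded.*

*Proof.* Suppose first that every $\omega$-objective has a multiplier. The set $N_\omega$ is bounded, convex and norm closed. By Proposition 3, its members having a multiplier of norm at most $n$ form a closed subset. Baire's theorem therefore gives $n$, $\phi_0\in N_\omega$ and $\theta\in(0,1)$ such that

$$\Lambda((1-\theta)\phi_0+\theta\phi)\cap nU_{Y'}\ne\emptyset\qquad\forall\phi\in N_\omega.\tag{3}$$

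Fix $u_0\in\Lambda(\phi_0)$.

(i) Suppose $\phi_k\in N_\omega$, $u_k\in\Lambda(\phi_k)$ and $\|u_k\|\ge4^k$ for $k\ge1$. The functional $\psi_k=(1-\theta)\phi_0+\theta\phi_k$ has the multiplier $w_k=(1-\theta)u_0+\theta u_k$. By (3) it also has a multiplier $v_k$ with $\|v_k\|\le n$. Then $\psi=\sum2^{-k}\psi_k\in N_\omega$, and

$$2^{-k}w_k+\sum_{j\ne k}2^{-j}v_j\in\Lambda(\psi)\qquad\forall k.$$

Thus $\Lambda(\psi)$ is unbounded, a contradiction.

(ii) Under (2), each $\phi\in N_\omega$ is at least $-2$ on the left side of (2). By homogeneity, (1) holds with $\kappa=2/\gamma$.

For the converse, we claim that there is a $\kappa>0$ such that every $\phi\in N_\omega$ has a multiplier of norm at most $\kappa$. In the bounded case this is (i). In the subspace case, take $v$ in the set (3) and use the multiplier $\theta^{-1}(v-(1-\theta)u_0)$.

If now $h\in G$ is not in $I_\omega+U_X$, separation gives $\phi$ with $\phi(h)\le-1$ and $\phi\ge-1$ on $I_\omega+U_X$. Then $\phi\in N_\omega$, and (1) gives $d(Sh,P)\ge1/\kappa$. So (2) holds for any $\gamma<1/\kappa$. $\square$

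**4. A second order test in Hilbert space.** Except in Example 3, we assume the following throughout this section, and we identify Hilbert spaces with their duals.

(H1) $X$ and $Y$ are separable Hilbert spaces, $C=G$ and $B=P$ are closed convex cones, $\bar x=0$ and $g(0)=0$.

(H2) $g$ is $C^2$ near $0$, and $g'(x)-S$ is compact for each $x$ near $0$.

No assumption is made on $S$. Put $Q=\frac12g''(0)$. For $u\in Y$ let $Q_u$ be the self-adjoint operator defined by $\langle Q_ux,z\rangle=\langle u,Q(x,z)\rangle$.

DEFINITION 6. A sequence $\{z_n\}$ in $C\cap U_X$ is *admissible* if $z_n\to0$ weakly and $d(Sz_n,B)\to0$. Put

$$q(u)=\sup\Big\{\limsup_n\,\langle Q_uz_n,z_n\rangle:\{z_n\}\text{ admissible}\Big\}.$$

Note that $q\ge0$, and that $q$ is unchanged if the bound $\|z_n\|\le1$ is relaxed to $\limsup\|z_n\|\le1$. Our test is that, for some $\gamma>0$,

$$\ell(u)+q(u)\ge\gamma\|u\|\qquad\forall u\in B^+.\tag{E}$$

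Without the term $q$, this is the regularity condition $SC-B=Y$ of [13], [16], by Proposition 4.

The next proposition removes an error by weakly small corrections whose norm is of the order of its square root. Iterations of this kind go back to Nash [12]. Write $\rho(x)=d(g(x),B)$.

PROPOSITION 5. *Under* (E) *there are $c,\delta>0$ with the following property. For each $\phi\in U_{X'}$ and each $x\in C$ with $\|x\|\le\delta$, some $a\in A$ satisfies*

$$\|a-x\|^2\le c\rho(x),\qquad\phi(a-x)\le c\rho(x).$$

*Proof.* Put $m=\|S\|+\|Q\|+\gamma$, $\theta=\gamma/(2m^2)$ and $\mu_0=(1-\gamma^2/(4m^2))^{1/2}$. Fix $\mu\in(\mu_0,1)$.

Let $x\in C$ be near $0$ with $\rho=\rho(x)>0$, and let $b$ be the point of $B$ nearest to $g(x)$. Then $u=(b-g(x))/\rho$ is a unit vector in $B^+$. By (E), after passing to a subsequence, there are $h\in C\cap U_X$ and an admissible sequence $\{z_n\}$ such that the vectors $y_n=Sh+Q(z_n,z_n)$ satisfy $\langle u,y_n\rangle\ge\gamma/2$. Hence

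$$\|u-\theta y_n\|^2\le1-\theta\gamma+\theta^2m^2=\mu_0^2.$$

Put $t=\theta\rho$ and $x_n=x+th+\sqrt t\,z_n\in C$. For $x$ near $0$ we have $t\le1$, so $\|x_n-x\|\le2\sqrt t$. Taylor's formula at $x$ and the continuity of $g''$ give

$$g(x_n)=g(x)+ty_n+\sqrt t\,Sz_n+\sqrt t\,(g'(x)-S)z_n+tr_n.$$

Here $\|r_n\|\le\eta(x)$, where $\eta(x)\to0$ as $x\to0$ and $\eta$ does not depend on $h$ or $\{z_n\}$. Since $g(x)=b-\rho u$ and $B$ is a convex cone,

$$\rho(x_n)\le(\mu_0+\theta\eta(x))\rho+\sqrt t\,d(Sz_n,B)+\sqrt t\,\|(g'(x)-S)z_n\|.$$

The last two terms tend to $0$ as $n\to\infty$, by admissibility and (H2). Also $\phi(z_n)\to0$. Taking $n$ large, we find $\delta_1>0$, independent of $\phi$, such that each $x\in C\cap\delta_1U_X$ has a successor $x'\in C$ with

$$\rho(x')\le\mu\rho(x),\qquad\|x'-x\|\le2\sqrt{\theta\rho(x)},\qquad\phi(x'-x)\le2\theta\rho(x).\tag{4}$$

If $\rho(x)=0$, we take $x'=x$.

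Choose $\delta$ so that $\|x\|+2\sqrt{\theta\rho(x)}/(1-\sqrt\mu)\le\delta_1$ whenever $\|x\|\le\delta$. The iterates of such a point of $C$ stay in $\delta_1U_X$ and converge to some $a\in A$. Summing the last two estimates in (4) finishes the proof. $\square$

For the converse we need the closed subspace

$$L=\{w:\pm w\in C,\ \pm Sw\in B\}.$$

Let $\xi=\sum_{k\ge1}2^{-k}\xi_k$, where $\{\xi_k\}$ is dense in $C^+\cap U_X$. A point of $C$ orthogonal to $\xi$ is orthogonal to all of $C^+$, and so lies in $-C$. Construct $v_0\in B^+\cap U_Y$ from $B$ in the same way, and put $\psi_0=\xi+S^*v_0$. Then $v_0\in\Lambda(\psi_0)$, and

$$w\in C,\quad Sw\in B,\quad\psi_0(w)\le0\quad\Longrightarrow\quad w\in L.\tag{5}$$

Put $M=\|Q\|+1$ and $A_R=\{x\in A:\psi_0(x)\le R\|x\|^2\}$. Let $\Pi_F$ denote the orthogonal projection onto a subspace $F$.

PROPOSITION 6. *Let $R,\varepsilon>0$, and let $F\subset L$ be a finite dimensional subspace. Suppose that $\|u\|=1$, $q(u)<\varepsilon$ and $\|Q_u\Pi_F\|\le\varepsilon$. Then there are $\delta>0$ and a finite dimensional subspace $F'\subset L$, orthogonal to $F$, such that*

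$$\langle Q_ux,x\rangle\le5\varepsilon\|x\|^2+M\|\Pi_{F'}x\|^2\qquad\forall x\in A_R\cap\delta U_X.$$

*Proof.* Compress $Q_u$ to $L\cap F^\perp$, and let $F'$ be the spectral subspace of the compression for $(\varepsilon,\infty)$. Orthonormal sequences in $L$ are admissible and $q(u)<\varepsilon$, so $F'$ is finite dimensional. For $w\in L\cap U_X$ write $w=w_0+w_1$ with $w_0=\Pi_Fw$. Then

$$\langle Q_uw,w\rangle=\langle Q_uw_0,w+w_1\rangle+\langle Q_uw_1,w_1\rangle\le3\varepsilon+M\|\Pi_{F'}w\|^2.\tag{6}$$

Suppose that nonzero points $x_k\in A_R$ with $x_k\to0$ violate the conclusion. We may assume that $z_k=x_k/\|x_k\|$ converges weakly to some $w$. We have $z_k\in C$, $d(Sz_k,B)\to0$ and $\psi_0(z_k)\le R\|x_k\|$. Hence $w$ satisfies the premises of (5), and $w\in L$.

It follows that $z_k-w\in C$ and $d(S(z_k-w),B)\to0$. Moreover $z_k-w\to0$ weakly and $\|z_k-w\|^2\to1-\|w\|^2$. By Definition 6 and (6),

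$$\limsup_k\,\langle Q_uz_k,z_k\rangle\le\langle Q_uw,w\rangle+q(u)<4\varepsilon+M\|\Pi_{F'}w\|^2.$$

Since $\Pi_{F'}z_k\to\Pi_{F'}w$ in norm, this contradicts the choice of $x_k$. $\square$

THEOREM 3. *Assume* (H1) *and* (H2).

(i) *If* (E) *holds, then every objective of order 2 has a multiplier.*

(ii) *If every objective of order 2 has a nonempty bounded multiplier set, then* (E) *holds.*

*Proof.* Let $\omega(t)=t^2$.

(i) *Sufficiency:* Let $\phi\in N_\omega$ and $h\in C$. Apply Proposition 5 to $x=th$ for small $t>0$. Then

$$0\le\phi(a)+\|a\|^2\le t\phi(h)+2t^2\|h\|^2+3c\rho(th).$$

Now $\rho(th)=t\,d(Sh,B)+o(t)$. Dividing by $t$ and letting $t\to0$ gives (1) with $\kappa=3c$. Propositions 1 and 3 give the conclusion.

(ii) *Necessity:* By Theorem 2(i), all multipliers of all members of $N_\omega$ have norm at most some $\kappa$. Suppose (E) fails, and take unit vectors $u_n\in B^+$ with $\ell(u_n)+q(u_n)\to0$. We show that a long sum of these vectors violates the bound.

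The function $\ell$ is weakly lower semicontinuous, so every weak cluster point of $\{u_n\}$ lies in $\Lambda(0)$. This is a bounded cone, so $u_n\to0$ weakly. Each operator $Q(x,\cdot)$ is compact, being the norm limit of $(g'(tx)-S)/(2t)$ as $t\to0$. Hence

$$Q_{u_n}x=Q(x,\cdot)^*u_n\to0\qquad\forall x\in X.$$

By Proposition 4(i) there are $\phi_n$ with $\|\phi_n\|\to0$ and $u_n\in\Lambda(\phi_n)$.

For any $\phi$, any $u\in\Lambda(\phi)$ and any $x\in A$ we have

$$\phi(x)\ge\langle u,Sx\rangle\ge-\langle u,g(x)-Sx\rangle.\tag{7}$$

In particular $\psi_0(x)\ge-M\|x\|^2$ for $x\in A$ near $0$. Hence $\psi_0(x)\ge-c_0\|x\|^2$ on all of $A$, for some $c_0>0$.

Fix an integer $N\ge1$, and put $\varepsilon=1/N$ and $R=NM$. Choose $\delta_0\in(0,1]$ with

$$\|g(x)-Sx-Q(x,x)\|\le\varepsilon\|x\|^2\qquad(\|x\|\le\delta_0).$$

For $j=1,\dots,N$ in turn, choose $v_j=u_n$ and $\psi_j=\phi_n$ with $n$ so large that

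$$\|\psi_j\|\le\varepsilon\delta_{j-1},\quad q(v_j)<\varepsilon,\quad\|Q_{v_j}\Pi_{F_1+\dots+F_{j-1}}\|\le\varepsilon,\quad\langle v_j,v_1+\dots+v_{j-1}\rangle\ge-\tfrac14.$$

At each step, let $F_j$ and $\delta_j<\delta_{j-1}$ be given by Proposition 6 for $v_j$ and $F_1+\dots+F_{j-1}$. The subspaces $F_j$ are mutually orthogonal. By these choices and (7), for $x\in A$,

$$\psi_j(x)\ge\begin{cases}-\varepsilon\|x\|^2&\text{if }\|x\|\ge\delta_{j-1},\\ -M\|x\|^2&\text{if }\|x\|\le\delta_{j-1},\\ -6\varepsilon\|x\|^2-M\|\Pi_{F_j}x\|^2&\text{if }\|x\|\le\delta_j\text{ and }x\in A_R.\end{cases}\tag{8}$$

Put $\psi=\psi_0+\psi_1+\dots+\psi_N$. If $x\in A\setminus A_R$, the first two lines of (8) give $\psi(x)\ge0$.

If $x\in A_R$, at most one index $j$ satisfies $\delta_j<\|x\|<\delta_{j-1}$. Use the second line of (8) for that index, and the first or third line for the others. Since $\sum_j\|\Pi_{F_j}x\|^2\le\|x\|^2$, we obtain

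$$\psi(x)\ge-(c_0+2M+6)\|x\|^2.$$

Also $\|\psi\|\le\|\psi_0\|+1$. Thus $\psi\in c_1N_\omega$ with $c_1$ independent of $N$.

The vector $v_0+v_1+\dots+v_N$ lies in $\Lambda(\psi)$, so its norm is at most $c_1\kappa$. But the last condition on the $v_j$ gives $\|v_1+\dots+v_N\|^2\ge N/2$. For large $N$ this is a contradiction. $\square$

COROLLARY 2. *Assume* (H1) *and* (H2), *and suppose that $C=X$ and $S$ has dense range. Then every objective of order 2 has a multiplier if and only if $\|S^*u\|+q(u)\ge\gamma\|u\|$ on $B^+$ for some $\gamma>0$.*

*Proof.* Here $\ell(u)=\|S^*u\|$, and multipliers are unique because $S^*$ is injective. $\square$

*Remarks.* (i) By Proposition 1, the class of objectives of order 2 can be replaced in Theorem 3 and Corollary 2 by the $C^{1,1}$ objectives, or by the convex quadratic ones.

(ii) If $C=X$ is infinite dimensional and $S$ is compact, then $q(u)$ is the positive part of the largest point of the essential spectrum of $Q_u$.

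*Example 2.* Let $X=C=Y=l_2$ and $B=\{0\}$. Let $Sx=(x_j/j)_j$, let $\{y_j\}$ be dense in the unit sphere of $Y$, and put

$$g(x)=Sx+\sum_jx_j^2y_j.$$

The operator $Q(x,h)=\sum x_jh_jy_j$, as a function of $h$, is the norm limit of its finite partial sums. So (H2) holds. Every subsequence of the unit vectors $e_j$ is admissible, and therefore $q(u)=\|u\|$. By Corollary 2, every objective of order 2 has a unique multiplier. Equivalently,

$$\sum_jj^2\,|f'(0)e_j|^2<\infty.$$

Yet the range of $S^*$ is not closed, so [6, Thm. 2] does not apply. Moreover the weak tangent cone lies in $K=\{0\}$, so it places no restriction on $f'(0)$.

*Example 3.* Theorem 3(ii) needs both the compactness in (H2) and a restriction on the space $Y$. In each case below $C=X$, $B=\{0\}$, $\omega(t)=t^2$, and $S$ has dense range.

(a) Let $X=l_2\times\mathbb R\times l_2$, $Y=l_2$ and $g(x,\lambda,v)=S_0x+\lambda v$, where $S_0x=(x_j/j)_j$. Any $\phi\in N_\omega$ vanishes on the second and third factors, since each of them lies in $A$. The feasible points $(t^2h,t,-tS_0h)$ then give $\phi(h,0,0)\ge-1-\|S_0h\|^2$ as $t\to0$. By homogeneity, (1) holds with $\kappa=2$. But $q=0$ and $\ell(e_j)=1/j$, so (E) fails.

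(b) Let $X$ and $Y$ be the complex spaces $l_2$ and $l_1$, regarded as real spaces, and let $g(x)_j=x_j/j-\overline{x_j}^{\,2}$. Every $g'(x)$ is compact. The points $\zeta e_j/j$ with $\zeta^3=1$ are feasible, so $\phi(\zeta e_j)\ge-1/j$ for $\phi\in N_\omega$. The convex hull of the three roots $\zeta$ contains the disc of radius $\frac12$, so (1) again holds with $\kappa=2$. But the functional $u(y)=\operatorname{Re}y_j$ has $\ell(u)=1/j$ and $q(u)=0$.

**5. On bounded sets of multipliers.** We return to arbitrary Banach spaces. For finite dimensional programs, Gauvin [7] showed that a nonempty bounded multiplier set is equivalent to the Mangasarian–Fromovitz condition; see also [15]. In Banach spaces, Zowe and Kurcyusz [16] showed that their surjectivity condition gives such a set, with a converse that yields only density. Using all objectives, we obtain surjectivity on the cones $G$ and $P$.

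THEOREM 4. *Suppose that $A-\bar x\subset G$, that $g(A)-g(\bar x)\subset P$, and that*

$$r(x):=g(x)-g(\bar x)-S(x-\bar x)=o(\omega(\|x-\bar x\|)).\tag{9}$$

*Then every $\omega$-objective has a nonempty bounded multiplier set if and only if*

$$SG-P=Y\qquad\text{and}\qquad K\cap G\subset\operatorname{cl}_sI_\omega.$$

*In that case the multiplier sets are weak\* compact, and there is a constant $c$, independent of $f$, such that $\|u\|\le c\|f'(\bar x)\|$ for every multiplier $u$.*

The first two hypotheses hold whenever $C$ and $B$ are convex and $G$ and $P$ are their tangent cones.

*Proof.* (i) *Necessity:* The inclusion follows from Theorem 1, applied to constant sequences. Let $\kappa$ be the bound given by Theorem 2(i), and suppose $SG-P\ne Y$. By Proposition 4 there are $\phi_n$ and $u_n\in\Lambda(\phi_n)$ with $\|\phi_n\|\to0$ and $\|u_n\|=\kappa+1$. For $x\in A$,

$$\phi_n(x-\bar x)\ge u_n(S(x-\bar x))\ge-(\kappa+1)\|r(x)\|.$$

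By (9) there is a $\delta>0$, independent of $n$, such that $\phi_n(x-\bar x)\ge-\omega(\|x-\bar x\|)$ for $x\in A$ with $\|x-\bar x\|\le\delta$. Once $\|\phi_n\|\le\min\{1,\omega(\delta)/\delta\}$, the same inequality holds on all of $A$, and $\phi_n\in N_\omega$. This contradicts $\|u_n\|>\kappa$.

(ii) *Sufficiency:* Let $h_n\in G$ and $p_n\in P$ satisfy $p_n-Sh_n\to0$. By Proposition 4(ii)(b) there are $h_n'\in G$ with $h_n'\to0$ and $Sh_n'-(p_n-Sh_n)\in P$. Then $h_n+h_n'\in K\cap G$, so $d(h_n,I_\omega)\to0$. Thus $J(G,s,\omega)$ holds, and multipliers exist by Theorem 1.

Finally, Proposition 4 gives $\gamma\|u\|\le\ell(u)\le\|\phi\|$ for $u\in\Lambda(\phi)$, and $\Lambda(\phi)$ is weak\* closed. $\square$

COROLLARY 3. *Let $B$ and $C$ be closed and convex, and let $g$ be $C^1$ near $\bar x$. Suppose that the cones $G=\mathbb R_+(C-\bar x)$ and $P=\mathbb R_+(B-g(\bar x))$ are closed. Then every objective has a nonempty bounded multiplier set if and only if $SG-P=Y$.*

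*Proof.* For necessity, choose a gauge satisfying (9) and apply Theorem 4.

Conversely, $SG-P=Y$ is here Robinson's condition, which implies $K\cap G\subset T_s(A,\bar x)$; see [13] or [4, Cor. 2.91]. Given an objective $f$, choose $\omega$ so that (9) holds and $f$ is an $\omega$-objective. Then apply Proposition 2 and Theorem 4. $\square$

*Remarks.* (i) In Example 2, (9) holds with $\omega(t)=t^\beta$ for $1<\beta<2$, multipliers are unique when they exist, and $S$ is not surjective. So for each such $\beta$ there is a convex $C^1$ function $\phi(x)+\|x\|^\beta$ which is minimized over $A$ at $0$ and has no multiplier. Hence no qualification that guarantees multipliers for all $C^1$ objectives holds in Example 2, and the order 2 in Theorem 3(i) cannot be lowered.

(ii) The same example, with $\omega(t)=t^2$, shows that $o$ cannot be replaced by $O$ in (9).
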